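\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewenvironment{abstract}{\quotation}{\endquotation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\title{\bfseries A need to know: The cost of logical semantic communication with many students}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\bfseries\boldmath
Lastras et al.\ found that a sender who conveys her knowledge to a reasoning receiver pays essentially nothing for not knowing what he already knows. We show that this property can fail as soon as two receivers have different goals. An instructor addresses $K$ students, each with a background statement and a query that entails it. No errors are allowed. For every distribution, and up to lower-order terms, an instructor who knows the backgrounds spends at most the logical semantic entropy $\Lambda$ of the pooled task. One who does not know them spends at most an explicit quantity $\Gamma$, which equals $\Lambda$ only for $K=1$. For i.i.d.\ statements in a sparse limit we prove that both bounds are exact, the second provided that feedback from the students is negligible. In that limit, unlimited discussion does not close the gap for any $K\ge2$. For statistically identical students and sufficiently sparse statements, it saves only a vanishing fraction of $\Gamma$ as $K$ grows. The largest ratio $\Gamma/\Lambda$ is $(1+o(1))\ln K/\ln\ln K$.
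\end{abstract}

\noindent
In the preface to his Lectures on Physics, Feynman regrets that he had no feedback from his class, and concludes that the best teaching happens between one teacher and one student \cite{feynman}. A lecturer may still hope for an economy of scale, since a sentence spoken once is heard by everyone. How much of that economy depends on knowing the audience? If she does not know it, can she recover the loss by letting the students speak?

The theory of Lastras et al.\ \cite{source,long} turns these into mathematical questions. Alice knows a logic statement, Bob knows a weaker one, and Alice must tell Bob enough true things for him to prove a query. The cost in bits is governed by a function $\Lambda$, the logical semantic entropy. Two phenomena stand out. A targeted query can be served more cheaply than by sending either the query or Alice's knowledge (``Less is More''). And when the query is all that Alice knows, the limit is the same whether or not she sees Bob's statement (``No Need to Know''). The long version \cite[Theorem 8]{long} also considers an uninformed Alice with a targeted query that entails Bob's statement, and the framework is developed further in \cite{later}. The case of one instructor and many students is proposed in \cite{source} as future work.

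{\bf From one student to many.}
When all receivers want the same thing, a larger audience need not cost more. In lossless coding the rate is set by the least informed receiver \cite{sgarro}, and Xu \cite{xu} obtains a broadcast cost independent of the number of receivers when all recover one deductive closure. Receivers with different goals lead to the Heegard--Berger problem \cite{hb}, for which no general formula is known. Its solved cases typically rest on an ordering of the receivers' side information or of their demands \cite{hb,watanabe,tow,bz}; see \cite{uw} for general bounds and further cases. Our students are not ordered in either way. Moreover, the model of \cite{source} permits conversation, which can lower the cost of lossy coding even for one receiver \cite{mi}, so a one-way converse would not settle the matter. To our knowledge, the limits for several students with different queries have not been determined before.

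{\bf Our contribution.}
We find the function $\Gamma$ that takes the place of $\Lambda$ when the instructor does not know her class. Like the bound of \cite{source}, it depends only on expected kernel sizes and is achievable for every distribution that meets the entailment conditions. Our main results are converses on a sparse i.i.d.\ family. They show that $\Gamma$ is exact when feedback is negligible, and that with two or more students no amount of interaction brings the cost down to $\Lambda$. On a sufficiently sparse family with $K$ identical students, the loss can reach a factor $(1+o(1))\ln K/\ln\ln K$ even with unlimited interaction. In all these examples each student, taught alone, enjoys No Need to Know in full.

\subsection*{Mathematical setup}

We use propositional logic on $m$ variables. Let $\Omega=\{1,\dots,n\}$, with $n=2^m$, index the truth assignments. The kernel of a statement is the set of assignments that satisfy it. Every subset of $\Omega$ is a kernel, and entailment is inclusion of kernels. We therefore identify statements with subsets of $\Omega$.

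{\bf Initial meeting.}
Alice and $K$ students agree on a deterministic protocol. It may depend on the distribution of the statements they will later receive.

{\bf Observations and queries.}
Alice receives her knowledge $S$ and queries $Q_1,\dots,Q_K$. Student $j$ receives only his background $R_j$. As in \cite{source}, we assume throughout that
\[
S\subseteq Q_j\subseteq R_j\qquad(1\le j\le K).
\]
We call Alice \emph{informed} if she also sees $R_1,\dots,R_K$, and \emph{uninformed} otherwise. For an uninformed sender the condition $Q_j\subseteq R_j$ is a real restriction \cite{long}. Our upper bound uses it, and our hard examples obey it. The \emph{gap} of student $j$ is $B_j=R_j\setminus Q_j$, the set of assignments that he has yet to rule out.

{\bf Communication.}
The parties write bits on a blackboard that all can read. The board determines who writes next and when the protocol ends. Each bit is a function of the board and the writer's input. The \emph{normalized cost} is the expected number of bits written by all parties, divided by $n$. The number of rounds is unrestricted.

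{\bf Challenge and deduction.}
From the final board and $R_j$, student $j$ computes a statement $U_j$. With probability one it must satisfy $S\subseteq U_j\subseteq Q_j$. Thus it follows from what Alice knows, and it proves his query.

{\bf Probabilistic model.}
The upper bounds hold for all distributions. For the lower bounds, fix positive numbers $a,b_1,\dots,b_K$ and take $\varepsilon>0$ small. In the \emph{sparse i.i.d.\ model} $\mu_\varepsilon$ the points of $\Omega$ are treated independently. A point $x$ belongs to $S$ with probability $\varepsilon^2a$. If it does not, then independently for each $j$ it is placed in $B_j$, in $\Omega\setminus R_j$, or in $Q_j\setminus S$, in such a way that the unconditional probabilities are
\[
\Pr(x\in B_j)=\varepsilon^2b_j,\qquad \Pr(x\notin R_j)=\varepsilon .
\]
So each student has already excluded most of the assignments that falsify his query, and an uninformed Alice cannot tell which ones remain. Under $\mu_\varepsilon$, the \emph{scaled cost} is the normalized cost divided by $\varepsilon^2$.

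\subsection*{Overview of results}

The logical semantic entropy of \cite{source} is
\[
\Lambda(a,b)=a\log_2\frac{a+b}{a}+b\log_2\frac{a+b}{b}.
\]
Write $b_+=b_1+\dots+b_K$. The function that governs an uninformed instructor is
\begin{equation}\label{eq:gamma}
\Gamma=\Gamma(a;b_1,\dots,b_K)=\min_{0<\lambda\le1}\Big\{a\log_2\frac1\lambda+\sum_{j=1}^K\Lambda(a,\lambda b_j)\Big\}.
\end{equation}
Both functions are homogeneous of degree one. For $K=1$ we have $\Gamma=\Lambda(a,b_1)$, and for $K\ge2$ we have $\Gamma>\Lambda(a,b_+)$. All proofs are in the Supplementary Text.

\begin{theorem}\label{thm:upper}
Take any distribution with $S\subseteq Q_j\subseteq R_j$, and let $a=\E|S|/n$ and $b_j=\E|B_j|/n$ be positive. If Alice is informed, there is a protocol of normalized cost at most $\Lambda(a,b_+)+O(m/2^m)$. If she is uninformed, there is one of normalized cost at most
\[
\Gamma(a;b_1,\dots,b_K)+O\big(K(m+\log K)/2^m\big),
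\]
in which each student writes at most $m+2$ bits.
\end{theorem}

For $K=1$ this is No Need to Know, with a targeted query. The next theorem shows that for $K\ge2$ the difference between the two bounds is real.

\begin{theorem}\label{thm:lower}
Fix $K\ge2$ and $a,b_1,\dots,b_K>0$. There is a function $\delta(\varepsilon)$, tending to $0$ as $\varepsilon\to0$, with the following property for every $m$. Let a protocol have scaled cost $\ell$ under $\mu_\varepsilon$, of which $f_j$ is due to student $j$.
\begin{enumerate}
\item[(i)] Whether or not Alice is informed, $\ell\ge\Lambda(a,b_+)+\sum_jf_j-\delta(\varepsilon)$.
\item[(ii)] If Alice is uninformed, $\ell\ge\Gamma-\sum_j\Lambda\big(a,\sqrt{b_jf_j}\big)-\delta(\varepsilon)$.
\end{enumerate}
Consequently there is $c>0$ such that, for all small $\varepsilon$ and all $m$, every protocol with an uninformed Alice has $\ell\ge\Lambda(a,b_+)+c$, however interactive it is.
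\end{theorem}

Let $m\to\infty$ and then $\varepsilon\to0$. By these two theorems, the optimal scaled cost of an informed Alice tends to $\Lambda(a,b_+)$. That of an uninformed Alice whose students write $o(2^m)$ bits tends to $\Gamma$. For a large class we can drop the condition on the students.

\begin{theorem}\label{thm:class}
There is a sequence $\delta_K\to0$ with the following property. Fix $K\ge2$ and $a,b>0$, let $b_1=\dots=b_K=b$, and put $\varepsilon=2^{-3m/7}$. Let $\ell_m$ be the least scaled cost under $\mu_\varepsilon$ of a protocol with an uninformed Alice and unrestricted interaction. Then
\[
(1-\delta_K)\,\Gamma\le\liminf_{m\to\infty}\ell_m\le\limsup_{m\to\infty}\ell_m\le\Gamma .
\]
Furthermore, as $K\to\infty$,
\begin{equation}\label{eq:ratio}
\sup_{a,b_1,\dots,b_K>0}\frac{\Gamma(a;b_1,\dots,b_K)}{\Lambda(a,b_+)}=(1+o(1))\frac{\ln K}{\ln\ln K},
\end{equation}
and the choice $b_j=a/(K\ln K)$ attains this asymptotically.
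\end{theorem}

{\bf Solution architecture.}
An informed Alice treats the class as one student whose gap is $\bigcup_jB_j$. An uninformed Alice gives a lecture followed by tutorials. The lecture names a random set of density $\lambda$ that contains $S$. This costs $a\log_2(1/\lambda)$ and thins every gap by the factor $\lambda$, wherever the gaps lie. Each tutorial then removes what is left of one gap, by a zero-error form of Wyner--Ziv hashing \cite{wz} like that of \cite{source}. The ingredients are familiar: a common layer with private layers is the scheme of \cite{hb}, and a coarse filter followed by an exact stage is used in data structures \cite{hkp,chained}. The new content lies in the converses.

{\bf Why nothing more can be shared.}
Given $S$, the students are independent. The board therefore pays once for its information about $S$, and separately for its further information about each student. We compare these two kinds of information by the telescoping identity of Csisz\'ar and K\"orner \cite{ck}, used much as in \cite{tow,vp}. This gives Theorem~\ref{thm:lower}.

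Discussion needs a different argument. Fix an assignment, and follow the conditional probability that all students will end up retaining it. This is a bounded martingale, and an average student's turns account for at most a $1/K$ share of its variance. To influence the outcome on his own gap, he must raise the odds that a point belongs to that gap by a factor of nearly $K$. This costs nearly $\log_2K$ bits per point. A similar logarithm appears in the bound of Braverman and Oshman for multiparty disjointness \cite{bo}. Here there is the added difficulty that nobody holds $B_j$: it is the small difference between a set held by Alice and a set held by the student.

{\bf Two students are enough.}
Take $K=2$ and $a=b_1=b_2$ in the sparse limit. Per satisfying assignment of her statement, an informed Alice spends $\Lambda(1,2)\approx2.755$ bits. Two separate tutorials take $4$ bits. With negligible feedback, an uninformed Alice needs $\Gamma(1;1,1)\approx3.739$ bits, attained at $\lambda\approx0.398$. She loses almost four fifths of the benefit of teaching the two together.

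{\bf The price of not knowing.}
The minimum in \eqref{eq:gamma} is at $\lambda=1$ exactly when $\sum_jb_j\ln(1+a/b_j)\le a$. In that range $\Gamma=\sum_j\Lambda(a,b_j)$, so the lecture disappears and only tutorials remain. The ratio \eqref{eq:ratio} is reached near the edge of this range. Theorems~\ref{thm:upper} and~\ref{thm:lower}(i) show that the informed cost tends to $\Lambda(a,b_+)$ on the family of Theorem~\ref{thm:class} as well. Hence \eqref{eq:ratio} is attained as a ratio of two optimal costs on the same distributions, with unrestricted interaction allowed in both.

\subsection*{Implications and next steps}

Less is More rests on the freedom to choose a statement that lies anywhere between the sender's knowledge and the query. An informed instructor makes one such choice for the whole class. Our bounds show that on sparse i.i.d.\ statements, and with negligible feedback, an uninformed instructor can do no better than to share a statement chosen without regard to the queries and then serve each student separately. For a system of reasoning agents, this gives a quantitative reason to keep track of what the receivers know, a reason that does not appear in the one-receiver theory.

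Three questions remain open. For fixed $K$ and unrestricted interaction, we have shown that the sparse limit is strictly above $\Lambda(a,b_+)$ and at most $\Gamma$, but not whether it equals $\Gamma$. For dense kernels $\Gamma$ cannot always be tight, since $n$ bits suffice to send $S$, and we do not know the exact cost. Finally, \eqref{eq:ratio} compares the two bounds expressed through expected kernel sizes. It does not exclude a larger ratio of optimal costs for a particular structured distribution.

\newpage
\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\section*{Supplementary Text}

Section S2 counts bits. In the other sections, entropies, costs, $\Lambda$ and $\Gamma$ are measured in nats, so that a written bit costs $\ln2$. We write $D$ for relative entropy and $\TV$ for total variation distance.

\subsection*{S1. The functions $\Lambda$ and $\Gamma$}

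We have
\begin{equation}\label{eq:var}
\Lambda(x,y)=\inf_{0<\theta<1}\Big\{x\ln\frac1\theta+y\ln\frac1{1-\theta}\Big\}.
\end{equation}
Thus $\Lambda$ is nondecreasing, homogeneous and concave, and hence superadditive on pairs. For $x>0$, the map $y\mapsto\Lambda(x,y)$ is continuous, strictly concave and zero at $0$. So it is subadditive, strictly for positive arguments. Also
\begin{equation}\label{eq:deriv}
\frac{d}{dt}\Lambda(x,e^ty)=z\ln(1+x/z),\qquad z=e^ty .
\end{equation}
The right side is positive, increasing in $z$, and less than $x$.

It follows that the objective in \eqref{eq:gamma} is convex in $t=\ln\lambda$. It tends to infinity as $t\to-\infty$, so the minimum is attained. The minimum is at $\lambda=1$ exactly when $\sum_jb_j\ln(1+a/b_j)\le a$. This always holds for $K=1$, so $\Gamma(a;b)=\Lambda(a,b)$. For $K\ge2$ and the minimizing $\lambda$, strict subadditivity gives
\[
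\Gamma>a\ln(1/\lambda)+\Lambda(a,\lambda b_+)\ge\Gamma(a;b_+)=\Lambda(a,b_+).
\]

\subsection*{S2. Proof of Theorem~\ref{thm:upper}}

We use public random choices. For almost every outcome of them, the protocols below terminate and are correct on all of the finitely many inputs. We may therefore fix such an outcome whose expected cost is at most the mean. A \emph{$\theta$-sample} of a set contains each of its elements independently with probability $\theta$. A positive integer $J$ can be written in prefix-free form with $\log_2J+2\log_2(1+\log_2J)+O(1)$ bits \cite{elias}.

{\bf Informed Alice.}
This is the one-receiver bound of \cite{source}, applied to $B=\bigcup_jB_j$. Alice writes $s=|S|$ and $r=|B|$. If $s=0$, let $V=\emptyset$; otherwise, if $r=0$, let $V=\Omega$. In the remaining case she writes the index of the first set $V$, in a sequence of independent $s/(s+r)$-samples of $\Omega$, that contains $S$ and misses $B$. The index has mean $2^{\Lambda(s,r)}\le2^n$, so it takes at most $\Lambda(s,r)+O(m)$ bits on average. Student $j$ outputs $V\cap R_j$. Concavity and monotonicity of $\Lambda$ give the bound.

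{\bf Uninformed Alice: the lecture.}
Let $\lambda$ attain \eqref{eq:gamma}. Alice writes $s=|S|$. She then writes the index of the first set $F$ containing $S$ in a sequence of independent $\lambda$-samples of $\Omega$. Given $S$, this index has mean $\lambda^{-s}$. Since $a\log_2(1/\lambda)\le\Gamma\le\sum_j\Lambda(a,b_j)\le K$, Jensen's inequality bounds the expected length by $na\log_2(1/\lambda)+O(\log(Kn))$. Given the inputs, each point outside $S$ lies in $F$ with probability $\lambda$. So $r_j=|B_j\cap F|$ has mean $\lambda nb_j$.

{\bf The tutorials.}
Student $j$ writes $c_j=|F\setminus R_j|$ in $m+1$ bits. Alice writes $r_j$, which she obtains as $|F\setminus Q_j|-c_j$. If $s=0$ the student outputs $\emptyset$; otherwise, if $r_j=0$, he outputs $F\cap R_j$. In the remaining case put $\theta=s/(s+r_j)$. A $\theta$-sample $V$ of $F$ satisfies $S\subseteq V\subseteq Q_j$ with probability
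\[
p=2^{-\Lambda(s,r_j)}(1-\theta)^{c_j}.
\]
Take $N=\lceil Kn/p\rceil$ fresh independent samples $V_1,\dots,V_N$. Give each an independent uniform label of $\lceil\Lambda(s,r_j)+2\log_2(Kn)\rceil+1$ bits.

If no sample lies between $S$ and $Q_j$, Alice declares failure. This has probability at most $e^{-Kn}\le1/(Kn)$. Otherwise she writes the label of the first such sample. The student lists the indices $i$ that carry this label and satisfy $V_i\subseteq R_j$. Alice's index is on the list, because $Q_j\subseteq R_j$. If the list has one entry, he adopts that sample. If not, he declares failure. Reporting the outcome takes one bit.

The expected number of samples contained in $R_j$ is $N(1-\theta)^{c_j}\le2Kn\,2^{\Lambda(s,r_j)}$. The labels are independent of the samples, so the student declares failure with probability at most $1/(Kn)$.

If anyone has declared failure, Alice writes $S$ in $n$ bits and all students output it. This has probability at most $2/n$. The outputs are always correct, and the expected length is at most
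\[
na\log_2(1/\lambda)+\sum_j\E\,\Lambda(s,r_j)+O(K\log(Kn))\le n\Gamma+O(K\log(Kn)),
\]
by concavity of $\Lambda$. \qed

\subsection*{S3. What each party must write}

From now on the inputs have law $\mu_\varepsilon$. In Sections S3--S5, implied constants may depend on $K,a,b_1,\dots,b_K$, but not on $m$ or the protocol. Let $\Pi$ be the final board and $\A=(S,Q_1,\dots,Q_K)$. Put $T_j=\Omega\setminus Q_j$. Let $\omega$ be a uniform point of $\Omega$, independent of the inputs. Alice's share of the scaled cost is $\ell_A=\ell-\sum_jf_j$.

Once the inputs of all other parties are fixed, the bits written by one party form a prefix-free description of $\Pi$. Hence
\begin{equation}\label{eq:alicebits}
n\varepsilon^2\ell_A\ge H(\Pi\mid R_1,\dots,R_K).
\end{equation}
If Alice is uninformed, the same reason gives $n\varepsilon^2f_j\ge I(\Pi;R_j\mid\A,(R_l)_{l\ne j})$. Given $(S,Q_j)$, the set $R_j$ is independent of $(Q_l,R_l)_{l\ne j}$. Dropping any of these variables from the conditioning therefore cannot increase the mutual information, and
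\begin{equation}\label{eq:studentbits}
n\varepsilon^2f_j\ge I(\Pi;R_j\mid\A)\ge I(\Pi;R_j\mid S,Q_j).
\end{equation}

Define
\[
E=\bigcap_lU_l,\qquad E_j=\bigcap_{l\ne j}U_l,\qquad \alpha=\Pr(\omega\in E),\qquad p_j=\Pr(\omega\in E_j\mid\omega\in B_j).
\]
Note that $\alpha>0$, since $S\subseteq E$.

\begin{lemma}\label{lem:alice}
Whether or not Alice is informed, $\ell_A\ge\Lambda(a,b_+)-O(\varepsilon)$. Also, for each fixed $M\ge1$,
\begin{equation}\label{eq:alice2}
\ell_A\ge a\ln\frac1\alpha+\sum_jb_j\big(p_j\ln M-M\Pr(\omega\in E_j\setminus E)\big)-O_M(\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
For a point $i$, let $X_i$ record its membership in all the input sets, $Y_i$ its membership in $R_1,\dots,R_K$, and $V_i$ its membership in $U_1,\dots,U_K$. Omit the index when $i=\omega$. The $X_i$ are i.i.d., and $V_i$ is a function of $(\Pi,Y^n)$. So
\[
H(\Pi\mid Y^n)\ge I(\Pi;X^n\mid Y^n)\ge\sum_iI(V_i;X_i\mid Y_i)\ge nI(V;X\mid Y).
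\]
Let $\one$ be the all-ones vector and $\nu$ the law of $V$ given $Y=\one$. Let $\nu_j$ be the law of $V$ given that $\omega\in B_j$ and $\omega\in Q_l$ for all $l\ne j$. This last event is a single value of $X$. It implies $Y=\one$ and has probability $(1-O(\varepsilon))\varepsilon^2b_j$. The event $\omega\in S$ is another value of $X$, and it forces $Y=V=\one$.

Write $I(V;X\mid Y)$ as an average of relative entropies and keep only these $K+1$ terms. With \eqref{eq:alicebits} this gives
\[
\ell_A\ge a\ln\frac1{\nu(\one)}+(1-O(\varepsilon))\sum_jb_jD(\nu_j\|\nu).
\]
Since $\nu_j(\one)=0$, we have $D(\nu_j\|\nu)\ge-\ln(1-\nu(\one))$. Now \eqref{eq:var} gives the first claim.

For the second claim, $\Pr(Y=\one)\ge1-K\varepsilon$. Thus $\nu(\one)\le\alpha/(1-K\varepsilon)$, and $\nu$ is within $O(\varepsilon)$ of the law of $V$ in total variation. Likewise $\nu_j$ is within $O(\varepsilon)$ of the law of $V$ given $\omega\in B_j$. Let $u_j$ be the binary vector whose only zero is in position $j$. Apply the variational inequality $D(\nu_j\|\nu)\ge\E_{\nu_j}\phi-\ln\E_\nu e^\phi$ to the function $\phi$ that is $\ln M$ at $u_j$ and zero elsewhere. It gives
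\[
D(\nu_j\|\nu)\ge\nu_j(u_j)\ln M-M\nu(u_j).
\]
Finally, $V=u_j$ means $\omega\in E_j\setminus E$. For $\omega\in B_j$ this is the same as $\omega\in E_j$.
\end{proof}

The first claim of the lemma is Theorem~\ref{thm:lower}(i).

\subsection*{S4. Completion of the proof of Theorem~\ref{thm:lower}}

Let Alice be uninformed. To prove (ii) we may assume $\ell\le\Gamma$.

{\bf Dividing the cost among the students.}
Let $\lambda=e^{t^*}$ attain \eqref{eq:gamma}, and put
\[
d_j=\lambda b_j\ln\Big(1+\frac a{\lambda b_j}\Big),\qquad w_j=\frac{d_j}{\sum_ld_l}\in(0,1),\qquad\psi_j(t)=-w_jat+\Lambda(a,e^tb_j).
\]
By optimality $\sum_ld_l\le a$, with equality if $t^*<0$. By \eqref{eq:deriv}, $\psi_j$ is convex and $\psi_j'(t^*)=w_j(\sum_ld_l-a)$. So $t^*$ minimizes every $\psi_j$ on $(-\infty,0]$, and
\begin{equation}\label{eq:split}
\sum_j\min_{t\le0}\psi_j(t)=\Gamma .
\end{equation}
Put $J_j=w_jI(\Pi;S)+I(\Pi;Q_j,R_j\mid S)$. The pairs $(Q_j,R_j)$ are independent given $S$. Therefore
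\begin{equation}\label{eq:sumJ}
\sum_jJ_j\le H(\Pi)\le n\varepsilon^2\ell .
\end{equation}
We now bound one $J_j$ from below, and drop the subscript $j$.

{\bf Reduction to one point.}
Let $C=\Omega\setminus R$, so that $T$ is the disjoint union of $B$ and $C$. In this section $X_i$ records which of $S$, $Q\setminus S$, $B$, $C$ contains $i$. Let $A_i$ be $X_i$ with the last two values merged. Let $Y_i,\sigma_i,V_i$ be the indicators of $i\in R$, $i\in S$, $i\in U$. Define
\[
W_i=(\Pi,Y_{<i},\sigma_{>i}),\qquad W=(W_\omega,\omega),
\]
and let $X,A,Y,\sigma,V$ denote the values at $\omega$.

Since $Y^n$ and $\sigma^n$ are functions of $X^n$,
\[
J=I(\Pi;X^n)-(1-w)I(\Pi;\sigma^n)\ge I(\Pi;X^n\mid Y^n)+(1-w)\big[I(\Pi;Y^n)-I(\Pi;\sigma^n)\big].
\]
The triple $(W_i,V_i,Y_i)$ is a function of $(\Pi,Y^n,X_{>i})$. Hence
\[
I(\Pi;X^n\mid Y^n)=\sum_i\big[H(X_i\mid Y_i)-H(X_i\mid\Pi,Y^n,X_{>i})\big]\ge nI(W,V;X\mid Y).
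\]
For the bracket we telescope:
\begin{align*}
H(Y^n\mid\Pi)-H(\sigma^n\mid\Pi)&=\sum_i\big[H(Y_{\le i},\sigma_{>i}\mid\Pi)-H(Y_{<i},\sigma_{\ge i}\mid\Pi)\big]\\
&=\sum_i\big[H(Y_i\mid W_i)-H(\sigma_i\mid W_i)\big].
\end{align*}
So the bracket equals $n[I(W;Y)-I(W;\sigma)]=n[I(W;X\mid\sigma)-I(W;X\mid Y)]$. Together,
\begin{equation}\label{eq:single}
J/n\ge I(V;X\mid W,Y)+w\,I(W;X\mid Y)+(1-w)\,I(W;X\mid\sigma).
\end{equation}
Similarly, $(W_i,A_i)$ is a function of $(\Pi,A^n,Y_{<i})$. So \eqref{eq:studentbits} gives
\begin{equation}\label{eq:feedback}
n\varepsilon^2f\ge\sum_i\big[H(Y_i\mid A_i)-H(Y_i\mid\Pi,A^n,Y_{<i})\big]\ge nI(W;Y\mid A).
\end{equation}

{\bf A point of the gap looks typical.}
For any of the random sets $H$ above, let $P_H$ be the law of $W$ given $\omega\in H$. Write $\bar S=\Omega\setminus S$. We bound $\TV(P_B,P_R)$ in four steps.
\begin{enumerate}
\item By \eqref{eq:feedback}, $\varepsilon^2bD(P_B\|P_T)\le I(W;Y\mid A)\le\varepsilon^2f$. Pinsker's inequality gives $\TV(P_B,P_T)\le\sqrt{f/(2b)}$.
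\item Since $\Pr(\omega\in C\mid\omega\in T)=1-O(\varepsilon)$, we have $\TV(P_T,P_C)=O(\varepsilon)$.
\item By \eqref{eq:sumJ} and \eqref{eq:single}, $\varepsilon D(P_C\|P_{\bar S})\le I(W;X\mid\sigma)\le\varepsilon^2\Gamma/(1-w)$. Hence $\TV(P_C,P_{\bar S})=O(\sqrt\varepsilon)$.
\item The events $\omega\in\bar S$ and $\omega\in R$ have probability $1-O(\varepsilon)$. Hence $\TV(P_{\bar S},P_R)=O(\varepsilon)$.
\end{enumerate}
Adding these,
\begin{equation}\label{eq:tv}
b\,\TV(P_B,P_R)\le\sqrt{bf/2}+O(\sqrt\varepsilon).
\end{equation}

{\bf Evaluating the bound.}
Keeping the term $\omega\in S$ gives $I(W;X\mid Y)\ge\varepsilon^2aD(P_S\|P_R)$. Next, $V=1$ on $S$ and $V=0$ on $B$. For each value $v$ of $W$, keep these two terms and apply \eqref{eq:var} with $\theta=\Pr(V=1\mid W=v,Y=1)$. This gives
\[
I(V;X\mid W,Y)\ge\varepsilon^2\sum_v\Lambda\big(aP_S(v),bP_B(v)\big).
\]
We replace $P_B$ by $P_R$ in this sum. By monotonicity and subadditivity in the second argument, and then superadditivity on pairs, the sum increases by at most
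\[
\sum_v\Lambda\big(aP_S(v),b(P_R(v)-P_B(v))_+\big)\le\Lambda\big(a,b\,\TV(P_B,P_R)\big).
\]
Where $P_S(v)>0$, put $t(v)=\ln(P_R(v)/P_S(v))$. This is finite because $S\subseteq R$. Its mean under $P_S$ is $-D(P_S\|P_R)\le0$. By homogeneity and Jensen's inequality,
\[
waD(P_S\|P_R)+\sum_v\Lambda\big(aP_S(v),bP_R(v)\big)=\sum_{v:P_S(v)>0}P_S(v)\,\psi(t(v))\ge\min_{t\le0}\psi(t).
\]
Insert these estimates in \eqref{eq:single}, drop its last term, and use \eqref{eq:tv}. We obtain
\[
\frac{J_j}{n\varepsilon^2}\ge\min_{t\le0}\psi_j(t)-\Lambda\Big(a,\sqrt{b_jf_j/2}\Big)-\Lambda\big(a,O(\sqrt\varepsilon)\big).
\]
Summing over $j$ and using \eqref{eq:split} and \eqref{eq:sumJ} proves (ii). The change of units only weakens the bound, since $f_j/2$ in nats is at most $f_j$ in bits.

For the last assertion, suppose $\ell<\Lambda(a,b_+)+c$. By (i), each $f_j$ is at most $c+\delta(\varepsilon)$. By (ii), $\ell$ is then at least $\Gamma$ minus a quantity that tends to zero with $c$ and $\varepsilon$. Since $\Gamma>\Lambda(a,b_+)$, this is a contradiction when $c$ and $\varepsilon$ are small. \qed

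\subsection*{S5. A lower bound under unrestricted discussion}

In this section $K\ge2$ and $a$ are fixed, $b_1=\dots=b_K=b$ is fixed, and $\varepsilon=n^{-3/7}$. Alice is uninformed, and $o(1)$ refers to $m\to\infty$. Our goal is the following.

\begin{lemma}\label{lem:discussion}
For every $G>e$, with $g=\ln(G/e)$,
\[
\liminf_{m\to\infty}\ell_m\ge\inf_{0<\alpha\le1}\bigg\{a\ln\frac1\alpha+Kbg\bigg(\alpha-\sqrt{\frac{8G(1-\alpha)}K}\bigg)-bG(1-\alpha)\bigg\}.
\]
\end{lemma}

We begin with an inequality for martingales.

\begin{lemma}\label{lem:mart}
On a finite probability space with filtration $(\F_t)_{t=0}^N$ and $\F_0$ trivial, let $\gamma_t\ge0$ and $Z_t\in[0,1]$ be martingales, with $\gamma_0=1$. Let $\chi_t\in\{0,1\}$ be $\F_{t-1}$-measurable, and suppose that $\gamma_t=\gamma_{t-1}$ whenever $\chi_t=0$. Put
\[
\kappa=\E[\gamma_N\ln\gamma_N],\qquad v=\E\sum_t\chi_t(Z_t-Z_{t-1})^2 .
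\]
Then for $G>e$ and $g=\ln(G/e)$,
\[
\E[\gamma_NZ_N]\ge Z_0-\kappa/g-\sqrt{2Gv}.
\]
\end{lemma}

\begin{proof}
Let $\tau$ be the first time that $\gamma_t>G$, or $\infty$ if there is none. Put $\tilde\gamma_t=\gamma_t1\{t<\tau\}\in[0,G]$ and $\Delta_t=\tilde\gamma_t-\tilde\gamma_{t-1}$. Then $\Delta_t=0$ when $\chi_t=0$. Moreover
\[
\E[\Delta_t\mid\F_{t-1}]=-k_t,\qquad\text{where }k_t=\E[\gamma_t1\{\tau=t\}\mid\F_{t-1}]\ge0 .
\]
Let $k=\sum_t\E k_t=\E[\gamma_\tau1\{\tau\le N\}]=1-\E\tilde\gamma_N\le1$.

The function $\phi(x)=x\ln x-x+1$ is convex and nonnegative, and $\phi(x)\ge gx$ for $x>G$. Optional stopping gives
\[
gk\le\E\phi(\gamma_{\tau\wedge N})\le\E\phi(\gamma_N)=\kappa .
\]
Expanding $\tilde\gamma_t^2-\tilde\gamma_{t-1}^2$ and summing gives
\[
\sum_t\E\Delta_t^2=\E\tilde\gamma_N^2-1+2\sum_t\E[\tilde\gamma_{t-1}k_t]\le G(1-k)+2Gk\le2G .
\]
Finally, by the Cauchy--Schwarz inequality,
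\begin{align*}
\E[\gamma_NZ_N]\ge\E[\tilde\gamma_NZ_N]&=Z_0-\sum_t\E[Z_{t-1}k_t]+\sum_t\E[\Delta_t\chi_t(Z_t-Z_{t-1})]\\
&\ge Z_0-k-\sqrt{2Gv}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:discussion}]
For each $m$ take an optimal protocol. The scaled costs are bounded, by Theorem~\ref{thm:upper}. We will bound the numbers $p_j$ in \eqref{eq:alice2} from below.

\emph{Step 1: truncation.}
Let $N=\lceil m\varepsilon^2n\rceil=\lceil mn^{1/7}\rceil$. Put $\tilde U_l=U_l$ if the protocol ends within $N$ bits and $|B_l|\le N$, and put $\tilde U_l=\emptyset$ otherwise. Define $\tilde E$ and $\tilde E_j$ from the $\tilde U_l$ as before. Then $\tilde E\subseteq\tilde E_j\subseteq E_j$. By Markov's inequality, $\Pr(\omega\in\tilde E)\ge\alpha-O(1/m)$.

\emph{Step 2: the martingales.}
Condition on Alice's input $\A$. The sets $B_1,\dots,B_K$ are then independent, and $B_l$ determines $R_l$. Each point of $T_j$ lies in $B_j$ independently with probability $q=\varepsilon^2b/(\varepsilon+\varepsilon^2b)$.

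For $0\le t\le N$, let $\F_t$ be generated by the first $t$ bits, or by the whole board if it is shorter. Let $\chi^j_t$ indicate that student $j$ writes bit $t$. A bit of Alice is determined by the past, and a bit of student $l$ restricts $B_l$ alone. So the sets $B_l$ remain independent given $\F_t$, and the conditional law of $B_j$ changes only when $\chi^j_t=1$. Define the martingales
\begin{gather*}
\gamma^j_t(x)=\Pr(x\in B_j\mid\A,\F_t)/q\qquad(x\in T_j),\\
Z^j_t(x)=\Pr(x\in\tilde E_j\mid\A,\F_t),\qquad Z_t(x)=\Pr(x\in\tilde E\mid\A,\F_t)\qquad(x\in\Omega),
\end{gather*}
and put
\[
\kappa_j(x)=\E\big[\gamma_N^j(x)\ln\gamma_N^j(x)\mid\A\big],\qquad v_j(x)=\E\Big[\sum_{t=1}^N\chi^j_t\big(Z^j_t(x)-Z^j_{t-1}(x)\big)^2\Bigm|\A\Big].
\]

Given $\A$ and $\F_N$, the set $\tilde E_j$ is a function of $(B_l)_{l\ne j}$, so it is independent of $B_j$. Hence for $x\in T_j$, by Lemma~\ref{lem:mart},
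\[
\Pr(x\in\tilde E_j\mid x\in B_j,\A)=\E\big[\gamma^j_N(x)Z^j_N(x)\mid\A\big]\ge Z_0^j(x)-\kappa_j(x)/g-\sqrt{2Gv_j(x)} .
\]
Still given $\A$, the number $\kappa_j(x)$ is the relative entropy of the truncated board given $x\in B_j$ with respect to its law without that condition. So the board has mutual information at least $q\kappa_j(x)$ with the indicator of $x\in B_j$. These indicators are independent, and \eqref{eq:studentbits} yields
\[
n\varepsilon^2f_j\ge\E\sum_{x\in T_j}q\kappa_j(x)=n\varepsilon^2b\;\E[\kappa_j(\omega)\mid\omega\in T_j].
\]
The law of $(\A,\omega)$ given $\omega\in B_j$ equals its law given $\omega\in T_j$. Averaging and using concavity of the square root, we get
\begin{equation}\label{eq:pj}
p_j\ge\E[Z_0^j(\omega)\mid\omega\in T_j]-\frac{f_j}{bg}-\sqrt{2G\,\E[v_j(\omega)\mid\omega\in T_j]}.
\end{equation}

\emph{Step 3: the students share one variance.}
Fix $\A$ and $x\in\Omega$, and let $z=Z_0(x)$. Write $Z^j=Z+(Z^j-Z)$ and use $(u+u')^2\le2u^2+2u'^2$ on the increments. The martingale $Z^j-Z$ takes values in $[0,1]$ and has mean $\Pr(x\in\tilde E_j\setminus\tilde E\mid\A)$. This mean bounds the expected sum of its squared increments. Therefore
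\[
v_j(x)\le2\,\E\Big[\sum_t\chi^j_t\big(Z_t(x)-Z_{t-1}(x)\big)^2\Bigm|\A\Big]+2\Pr(x\in\tilde E_j\setminus\tilde E\mid\A).
\]
Now sum over $j$. Since $\sum_j\chi^j_t\le1$, the expectations add up to at most the variance of $Z_N(x)$, which is at most $1-z$. The sets $\tilde E_j\setminus\tilde E$ are disjoint and miss $\tilde E$, so the probabilities also add up to at most $1-z$. Thus $\sum_jv_j(x)\le4(1-z)$. By Step 1,
\begin{equation}\label{eq:budget}
\sum_j\E v_j(\omega)\le4(1-\alpha)+o(1),\qquad\E Z_0^j(\omega)\ge\alpha-o(1).
\end{equation}

\emph{Step 4: the protocol cannot favor the points of $T_j$.}
The averages in \eqref{eq:pj} are over $T_j$, while those in \eqref{eq:budget} are over $\Omega$. Alice knows $T_j$, so passing from one to the other needs an argument. We claim that for $\phi=Z_0^j$ and for $\phi=v_j$,
\begin{equation}\label{eq:transfer}
\E[\phi(\omega)\mid\omega\in T_j]=\E\phi(\omega)+o(1).
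\end{equation}

Condition on $S$ and $(T_l)_{l\ne j}$ only. Let $\mathcal H$ consist of the empty set and of the sets $\bigcap_{l\ne j}U_l$ obtained from every final board of at most $N$ bits and every choice of sets $B_l\subseteq T_l$ of size at most $N$, for $l\ne j$. This family contains $\tilde E_j$ and does not depend on $T_j$. It has at most $1+2^{N+1}(n+1)^{KN}$ members, so $\ln|\mathcal H|=O(m^2n^{1/7})$.

Under this conditioning, $T_j$ contains each point outside $S$ independently with probability $r=(\varepsilon+\varepsilon^2b)/(1-\varepsilon^2a)\ge\varepsilon$. Define a signed measure on $\Omega$ by
\[
\rho(H)=\frac{|H\cap T_j|}{rn}-\frac{|H\setminus S|}{n},
\]
and let $\xi=1/(mN)$. For a fixed set $H$, Bernstein's inequality gives
\[
\Pr(|\rho(H)|>\xi)\le2\exp(-\xi^2rn/3).
\]
Here $\xi^2rn$ is at least a constant times $n^{2/7}/m^4$, which dominates $\ln|\mathcal H|$. By a union bound, with probability $1-o(1/n)$,
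\begin{equation}\label{eq:pairs}
|\rho(H\cap H')|\le\xi\qquad\text{for all }H,H'\in\mathcal H.
\end{equation}

Suppose that \eqref{eq:pairs} holds. For every $t$ and every history, the function $Z^j_t(\cdot)$ is a convex combination of indicators of members of $\mathcal H$. The weights may depend on $T_j$, which is harmless because \eqref{eq:pairs} is uniform over $\mathcal H$. Its square is a convex combination of indicators of pairwise intersections. So both $Z_t^j$ and $(Z_t^j)^2$ have $\rho$-integral at most $\xi$ in absolute value. Since $\chi^j_t$ is $\F_{t-1}$-measurable,
\[
v_j(x)=\sum_{t=1}^N\E\big[\chi^j_t\big(Z^j_t(x)^2-Z^j_{t-1}(x)^2\big)\bigm|\A\big].
\]
Hence $|\int v_j\,d\rho|\le2N\xi=2/m$.

If \eqref{eq:pairs} fails, we still have $|\int\phi\,d\rho|\le1/r+1\le n+1$, because $0\le\phi\le1$. So $\E\int\phi\,d\rho=o(1)$ for both choices of $\phi$. On the other hand, the definition of $\rho$ gives
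\[
\E\int\phi\,d\rho=(1-\varepsilon^2a)\,\E[\phi(\omega)\mid\omega\in T_j]-\E\big[\phi(\omega)1\{\omega\notin S\}\big].
\]
Since $\Pr(\omega\in S)=\varepsilon^2a\to0$, this proves \eqref{eq:transfer}.

\emph{Step 5: adding the costs.}
By \eqref{eq:pj}, \eqref{eq:transfer}, \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
\sum_j(bg\,p_j+f_j)\ge Kbg\bigg(\alpha-\sqrt{\frac{8G(1-\alpha)}K}\bigg)-o(1).
\]
Apply \eqref{eq:alice2} with $M=G/e$. The sets $E_j\setminus E$ are disjoint and miss $E$, so
\[
\ell_A\ge a\ln(1/\alpha)+\sum_jbg\,p_j-bG(1-\alpha)-o(1).
\]
Since $\ell_m=\ell_A+\sum_jf_j$, the lemma follows.
\end{proof}

\subsection*{S6. Proof of Theorem~\ref{thm:class}}

When $\varepsilon=n^{-3/7}$, the error term of Theorem~\ref{thm:upper}, divided by $\varepsilon^2$, tends to zero. Hence $\limsup_m\ell_m\le\Gamma$.

The remaining bounds that we use are homogeneous in $(a,b)$, so we may compare them at $a=1$. Put $\beta=Kb$ and $h=\ln(1/b)$, and let $\ell_*=\liminf_m\ell_m$. In this section $o(1)$ refers to $K\to\infty$ and is uniform in $b$. Define
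\[
\Phi(y)=\min_{0<\lambda\le1}\{\ln(1/\lambda)+\lambda y\}=\begin{cases}y,&0\le y\le1,\\1+\ln y,&y\ge1.\end{cases}
\]
This function is increasing and concave, and $\Phi(y)\ge\min(1,y)$. We also use
\begin{equation}\label{eq:small}
x\ln(1/x)\le\Lambda(1,x)\le x\big(2+\ln(1/x)\big)\qquad(0<x\le1).
\end{equation}

{\bf Large gaps: $\ln\beta>\sqrt{\ln K}$.}
Taking $\lambda=1/(\beta\ln K)$ in \eqref{eq:gamma} and using \eqref{eq:small} gives
\begin{equation}\label{eq:large}
\Gamma\le\ln\beta+\ln\ln K+O(1)=(1+o(1))\ln\beta\le(1+o(1))\Lambda(1,\beta).
\end{equation}
So $\ell_*\ge(1-o(1))\Gamma$ by Theorem~\ref{thm:lower}(i).

{\bf Small gaps: $\ln\beta\le\sqrt{\ln K}$.}
Now $h\ge\ln K-\sqrt{\ln K}$, so $h\to\infty$ and $\ln\beta\le(1+o(1))\sqrt h$. By \eqref{eq:small}, $K\Lambda(1,\lambda b)\ge\lambda\beta h$ for all $\lambda\le1$. For $\lambda=\min(1,1/(\beta h))$ we have $\ln(1/\lambda)=o(h)$, so \eqref{eq:small} also gives $K\Lambda(1,\lambda b)\le(1+o(1))\lambda\beta h$. Therefore
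\begin{equation}\label{eq:phi}
\Phi(\beta h)\le\Gamma\le(1+o(1))\Phi(\beta h).
\end{equation}

Apply Lemma~\ref{lem:discussion} with $G=\zeta^2/b$, where $\zeta=e^{-2\sqrt h}$. Then $g=h-4\sqrt h-1=(1-o(1))h$, which is positive for large $K$. Use the inequalities
\[
\sqrt{\frac{8G(1-\alpha)}K}\le\zeta+\frac{2G(1-\alpha)}{\zeta K},\qquad1-\alpha\le\ln\frac1\alpha .
\]
They give
\[
\ell_*\ge\inf_{0<\alpha\le1}\Big\{(1-2g\zeta-\zeta^2)\ln\frac1\alpha+\alpha\beta g\Big\}-\zeta\beta g\ge(1-o(1))\Phi(\beta h)-\zeta\beta h .
\]
We have $\zeta\to0$ and $\zeta\beta h\le he^{-(1-o(1))\sqrt h}\to0$. So $\zeta\beta h=o(\min(1,\beta h))=o(\Phi(\beta h))$. With \eqref{eq:phi}, this shows $\ell_*\ge(1-o(1))\Gamma$. The two cases prove the first assertion of the theorem, with $\delta_K=1$ for the finitely many small $K$.

{\bf The largest ratio.}
By concavity of $\Lambda$, replacing each $b_j$ by $b_+/K$ cannot decrease $\Gamma$. So it suffices to consider equal gaps. Put $k=\ln K$. For large gaps, \eqref{eq:large} shows that the ratio is $1+o(1)$. For small gaps, by \eqref{eq:phi}, it suffices to study $\Phi(\beta h)/\Lambda(1,\beta)$, where $h=k+\ln(1/\beta)$.

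If $\beta\le1/k$, then \eqref{eq:small} gives
\[
\frac{\Phi(\beta h)}{\Lambda(1,\beta)}\le\frac{k+\ln(1/\beta)}{\ln(1/\beta)}\le1+\frac k{\ln k}.
\]
If $\beta\ge1/k$, then $h\le k+\ln k$, so $\Phi(\beta h)\le(1+o(1))(1+\ln(\beta k))$. By \eqref{eq:deriv}, $\Lambda(1,\beta)$ is convex in $\ln\beta$. At $\beta=1/k$ both its value and its slope are at least $(\ln k)/k$. Hence
\[
\Lambda(1,\beta)\ge\frac{\ln k}k\big(1+\ln(\beta k)\big),
\]
and the ratio is again at most $(1+o(1))k/\ln k$.

Finally, take $\beta=1/k$, that is, $b=1/(K\ln K)$. Then $\beta h\ge1$, so $\Gamma\ge1$ by \eqref{eq:phi}. By \eqref{eq:small}, $\Lambda(1,\beta)\le(2+\ln k)/k$. The ratio is therefore at least $k/(2+\ln k)$, which proves \eqref{eq:ratio}. \qed

\end{document}
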